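\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}

\title{\LARGE \bf
A Threshold Proof for the Socially Optimal Equilibrium\\ of the Two-Agent Intersection Game
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of the theorem of Sayin, Lin, Shiraishi, and Ba\c{s}ar on the socially optimal equilibrium at a First-Come-First-Serve intersection. Two agents report passing times on a grid, cannot pass before their earliest possible times, and pay the same strictly increasing, strictly convex penalty for missing their desired times. The theorem identifies the best pure equilibrium allocation when there are several pure equilibria and none attains the social optimum. Its original proof rests on five lemmas with sixteen cases. We replace them by one lemma: an agent passes first, ties, or passes second according as the other's report is above, at, or below a single threshold. The formula printed for equal desired times names the wrong agent's earliest time and is false as it stands, so we prove the theorem with that index corrected.
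\end{abstract}

\section{INTRODUCTION}

Reservation of an intersection on a First-Come-First-Serve (FCFS) basis has been proposed in \cite{Dresner}. In \cite{Sayin}, Sayin, Lin, Shiraishi, and Ba\c{s}ar have studied the game in which two vehicles (agents) choose their requests strategically. Their main theorem gives the allocation at the socially optimal equilibrium when the social optimum itself is out of reach. They sort the agents' earliest and desired times into five configurations, list equilibria in sixteen cases, and then minimize over these lists. We know of no other proof.

The closest related argument is in \cite[Sec.~5.1]{Glazer}, where Glazer, Hassin, and Ravner have computed the best responses of two customers of an FCFS server. There, a customer stops undercutting the other half a service time before the due date. That computation is in continuous time, with a common due date, a linear penalty, and no individual earliest times. Comparing the payoffs of leading and following is also standard in preemption games \cite{Fudenberg}, as is undercutting down to a threshold in Bertrand competition with unequal costs; see, e.g., \cite{Blume}.

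In this paper, we show that this viewpoint handles all the configurations of \cite{Sayin} at once. The thresholds we use already occur in \cite{Sayin} as endpoints of some of the intervals, and our final convexity step is that of \cite[Appendix~F]{Sayin}. What we add is the observation that the thresholds alone decide who passes first, which removes the enumeration. No result of these papers is assumed.

Our contributions are the following:
\begin{itemize}
\item We obtain all pure equilibrium allocations of two conflicting agents from one best response lemma.
\item We deduce \cite[Theorem~1]{Sayin} with one index corrected, and we show that the correction is necessary.
\item We give a single formula that serves in place of the case table \cite[Table~I]{Sayin}.
\end{itemize}

Section \ref{sec:prob} describes the game, and Section \ref{sec:eq} finds its equilibria. Section \ref{sec:opt} selects the socially optimal one, and Section \ref{sec:conc} concludes. The lemma and the theorem are proved in the Appendix.

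\section{PROBLEM FORMULATION}\label{sec:prob}

We use the model of \cite{Sayin}, taking the grid step $\Delta$ as the unit of time. The set $\Theta$ of reports is then a finite set of consecutive integers, and the crossing time $\delta t$ is an even nonnegative integer. Put
\[
h := \delta t/2, \qquad L := \delta t+\Delta = 2h+1.
\]
Agent-$k$, for $k=1,2$, has an earliest possible time $e_k\in\Theta$ and a desired time $d_k\in\Theta$, with $e_k\le d_k$. These are $\theta_{e,k}$ and $\theta_{d,k}$ in \cite{Sayin}. The agents are {\em in conflict} if $|d_1-d_2|<L$.

Each agent may report any element of $\Theta$. If the reports are $x<y$, the agent reporting $x$ passes at $x$, and the other passes at $\max\{y,x+L\}$. If both report $y$, a fair coin assigns the times $y$ and $y+L$. Passing at time $t$ costs agent-$k$
\[
f_k(t) := \begin{cases} c(|t-d_k|), & t\ge e_k,\\ +\infty, & t<e_k,\end{cases}
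\]
where $c$ is strictly increasing and strictly convex on $[0,\infty)$. The infinite value expresses the regulation, stated in words in \cite{Sayin}, that an agent must be able to pass at the allocated time. An {\em equilibrium} always means a pure Nash equilibrium: each report minimizes its sender's expected cost, given the other report.

An allocation is {\em socially optimal} if it minimizes
\begin{equation}\label{eq:social}
c(|t_1-d_1|)+c(|t_2-d_2|)
\end{equation}
over the integer pairs with $|t_1-t_2|\ge L$.\footnote{The constraint in \cite[Eq.~(4)]{Sayin} is printed with $\delta t$, but the protocol, the optima listed there in cases $i)$ and $ii)$, and Table~I use the separation $\delta t+\Delta$, as we do. With $\delta t$, no FCFS outcome of a conflict could be optimal. Also, \cite{Sayin} takes $\Theta$ to contain all equilibrium passing times and minimizes over $\Theta\times\Theta$. Theorem 1 covers that setting, since an equilibrium allocation that is optimal among all integer pairs is then optimal in $\Theta\times\Theta$.} A {\em socially optimal equilibrium} minimizes the expectation of \eqref{eq:social} among the equilibria.

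\section{EQUILIBRIUM SCENARIOS VIA THRESHOLDS}\label{sec:eq}

Without a conflict, truthful reports give each agent the least possible cost $c(0)$. They therefore form an equilibrium with a socially optimal allocation. To treat conflicts, define the {\em threshold} of agent-$k$ by
\[
a_k := \max\{e_k,\,d_k-h\}.
\]
Note that $e_k\le a_k\le d_k$, so $a_k\in\Theta$.

\noindent
{\bf Lemma 1.}
{\em Let the opponent of agent-$k$ report $y\in\Theta$.
\begin{itemize}
\item[$i)$] If $y>a_k$, the only best response is $\min\{d_k,y-1\}$.
\item[$ii)$] If $y=a_k$, the only best response is $y$.
\item[$iii)$] If $y<a_k$, the best responses are the reports $r>y$ with $\max\{r,y+L\}=\max\{d_k,y+L\}$.
\end{itemize}}

{\em Proof.} See Appendix A. \hfill $\square$

\noindent
{\bf Proposition 1.}
{\em Let the agents be in conflict. If $a_1=a_2$, the only equilibrium is $(a_1,a_1)$. Otherwise, name the agents $p,q$ so that $a_p<a_q$. Then the equilibrium allocations are exactly the pairs $(t_p,t_q)=(x,x+L)$, where $x$ is an integer with
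\begin{equation}\label{eq:range}
a_p\le x<a_q \quad\mbox{and}\quad d_q-L\le x\le d_p.
\end{equation}
For each such $x$, the reports $x$ by agent-$p$ and $x+1$ by agent-$q$ form an equilibrium.}

{\em Proof.}
By Lemma 1, equal reports $(y,y)$ form an equilibrium if and only if $y=a_1=a_2$. By the same lemma, reports $x<y$, sent by agent-$k$ and agent-$l$ respectively, form an equilibrium if and only if
\begin{align}
y&>a_k, & x&=\min\{d_k,y-1\},\label{eq:lead}\\
x&<a_l, & \max\{y,x+L\}&=\max\{d_l,x+L\}.\label{eq:follow}
\end{align}
These conditions give $a_k\le x\le d_k$ and $x<a_l$. Hence the thresholds differ and $(k,l)=(p,q)$. They also give $d_q\le x+L$. Indeed, if $x=d_p$, this follows from the conflict; otherwise $y=x+1$, and it follows from \eqref{eq:follow}. Thus \eqref{eq:range} holds and $t_q=x+L$. Conversely, if $x$ satisfies \eqref{eq:range}, then $x$ and $y=x+1$ lie in $[a_p,a_q]$, hence in $\Theta$, and satisfy \eqref{eq:lead} and \eqref{eq:follow} with $(k,l)=(p,q)$. \hfill $\square$

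\section{SOCIALLY OPTIMAL EQUILIBRIUM}\label{sec:opt}

As in \cite{Sayin}, label the agents $i,j$ so that $d_i\le d_j$, with $e_i\le e_j$ if $d_i=d_j$. Suppose that they are in conflict, and set
\[
m:=\frac{d_1+d_2-L}{2},\qquad x^*:=\lceil m\rceil=\Big\lfloor\frac{d_1+d_2}{2}\Big\rfloor-h.
\]
Since $m$ is the midpoint of the integers $d_j-L<d_i$, we have
\begin{equation}\label{eq:star}
d_j-L\le x^*\le d_i.
\end{equation}
The allocation $(t_i,t_j)=(x^*,x^*+L)$ is socially optimal. Indeed, by the triangle inequality, the two deviations in \eqref{eq:social} are integers with sum at least $L-(d_j-d_i)$. Here they are $d_i-x^*$ and $x^*+L-d_j$, which have exactly this sum and differ by $2(x^*-m)\le1$. As $c$ is increasing and convex, the most even split of the least sum is optimal.

The next theorem deals with the instances in which no equilibrium reaches this optimum.

\noindent
{\bf Theorem 1} (\cite[Theorem~1]{Sayin}, corrected as in Remark 1){\bf .}
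{\em Assume that the game of Section \ref{sec:prob} has more than one equilibrium, and that no equilibrium yields a socially optimal allocation. Then all socially optimal equilibria have the same allocation $(t_i^o,t_j^o)$. If
\begin{equation}\label{eq:swap}
e_j<e_i\le d_i<d_j \quad\mbox{and}\quad d_j-h<e_i,
\end{equation}
then, with $a_j=\max\{e_j,d_j-h\}$,
\[
(t_i^o,t_j^o)=(a_j+L,\;a_j).
\]
In all other cases, including $d_i=d_j$,
\[
(t_i^o,t_j^o)=(e_i,\;e_i+L).
\]}

{\em Proof.} See Appendix B. \hfill $\square$

Both formulas say that the agent with the smaller threshold passes at that threshold, and the other passes $L$ later.

\noindent
{\bf Remark 1.} {\em In \cite[Eq.~(6)]{Sayin}, the pair is written $(t_1^o,t_2^o)$, which presumes $i=1$, and the line for $d_i=d_j$ reads $(e_j,e_j+L)$. That line is false. Take $\Theta=\{0,\dots,30\}$, $h=3$, $d_1=d_2=10$, $e_1=8$, and $e_2=10$. By Proposition 1, the equilibrium allocations are $(8,15)$ and $(9,16)$. Both cost more than $(7,14)$, so the hypotheses hold, yet the printed pair $(10,17)$ is not an equilibrium allocation. This appears to be a slip of index, since the half-open interval in \cite[Lemma~1]{Sayin} also excludes $e_j$. The other two lines agree with Theorem 1.}

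The same argument selects an equilibrium without the two hypotheses of the theorem. Section \ref{sec:eq} settles the cases of no conflict and of equal thresholds, and the following corollary settles the rest.

\noindent
{\bf Corollary 1.}
{\em Let the agents be in conflict, with $a_p<a_q$, and put $x^o:=\max\{a_p,x^*\}$. The reports $x^o$ by agent-$p$ and $x^o+1$ by agent-$q$ form a socially optimal equilibrium.}

{\em Proof.} Combine Proposition 1 with cases $i)$ and $ii)$ of Appendix B, which use only these assumptions. \hfill $\square$

\noindent
{\bf Remark 2.} {\em In \cite[Corollary~2]{Sayin}, it is further asserted that playing the selected equilibrium on the agents' behalf is strategy-proof. Theorem 1 does not depend on this assertion, which fails. Take $\Theta=\{0,\dots,30\}$, $h=4$, $e_1=e_2=0$, $d_1=10$, and $d_2=14$. Both Corollary 1 and \cite[Table~I]{Sayin} let agent-$1$ pass at time $8$. By declaring the desired time $12$, agent-$1$ passes at time $9$, which is closer to $d_1$.}

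\section{CONCLUSION}\label{sec:conc}

We have proved the theorem of \cite{Sayin}, with one index corrected, for every strictly increasing and strictly convex penalty and on the original time grid. In a conflict between two agents with different thresholds, the smaller threshold passes first, and the possible first passing times form an interval. If the equilibria miss the social optimum, convexity selects the left endpoint of this interval, which is the smaller threshold itself.

\appendices
\section{}
\subsection{Proof of Lemma 1}

Drop the index $k$. A report $r<y$ {\em leads} and costs $f(r)$. A report $r>y$ {\em follows} and costs $f(\max\{r,y+L\})$. The report $y$ {\em ties} and costs $\tau:=\frac12(f(y)+f(y+L))$. Let $W:=[a,d+h]$. For integer $t$, the definition of $a$ gives
\[
f(t)\le c(h)\ \mbox{ if } t\in W,\qquad f(t)\ge c(h+1)\ \mbox{ if } t\notin W.
\]
Since $|y-d|+|y+L-d|\ge L$ and $c$ is convex and strictly increasing, $\tau\ge c(L/2)>c(h)$. Hence a sure time in $W$ is strictly better than a tie and than any time outside $W$.

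$i)$ Let $y>a$. Following gives a time at least $y+L>d+h$, outside $W$. The report $\min\{d,y-1\}$ lies in $[a,d]$, hence in $\Theta$ and in $W$, and it is the leading report nearest to $d$. It is therefore the only best response.

$ii)$ Let $y=a$. Then $y\in W$ and $y+L>d+h$, so $\tau<f(y+L)$. Following costs at least $f(y+L)$. So does leading: its cost is infinite if $a=e$, and at least $c(h+1)=f(y+L)$ if $a=d-h$. Hence the tie is the only best response.

$iii)$ Let $y<a$. The unique best time for a follower is $\max\{d,y+L\}$. It has finite cost, and the report $d>y$ obtains it. If $y<e$, leading and tying have infinite cost. Otherwise $y<d-h$, so this time lies in $W$, while every leading time lies outside $W$. Either way, the best responses are exactly the reports that follow and obtain this time. \hfill $\square$

\subsection{Proof of Theorem 1}

The agents are in conflict, since otherwise truthful reports would be an equilibrium attaining the social optimum. As there is more than one equilibrium, Proposition 1 shows that the thresholds differ, say $a_p<a_q$. We compare $a_p$ with $x^*$.

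$i)$ Let $a_p\le x^*$. If $d_i<d_j$, then $x^*<d_j-h\le a_j$, so $p=i$. If $d_i=d_j$, the labeling gives $a_i\le a_j$, so again $p=i$, and $x^*=d_i-h\le a_i<a_j$. In both situations $a_i\le x^*<a_j$. Together with \eqref{eq:star}, this shows that $x^*$ satisfies \eqref{eq:range}. Thus an equilibrium yields the socially optimal allocation $(t_i,t_j)=(x^*,x^*+L)$.

$ii)$ Let $a_p>x^*$. Put $\sigma:=(d_p-d_q+L)/2>0$, so that $d_q-L=m-\sigma$ and $d_p=m+\sigma$. Since $m<a_p\le d_p$, the least solution of \eqref{eq:range} is $x=a_p$. At any solution $x$, the social cost is
\[
c\big(\sigma-(x-m)\big)+c\big(\sigma+(x-m)\big),
\]
where $0<x-m\le\sigma$. By strict convexity, this is strictly increasing in $x$. Hence the unique best equilibrium allocation is $(t_p,t_q)=(a_p,a_p+L)$.

The hypothesis of the theorem excludes $i)$, so it remains to identify $p$ in $ii)$. Since $d_i-h\le d_j-h\le a_j$, we have $p=j$ if and only if $a_j<e_i$, that is, $e_j<e_i$ and $d_j-h<e_i$. This is \eqref{eq:swap}, because $e_i\le d_i$ always holds and, by the labeling, $e_j<e_i$ forces $d_i<d_j$. It gives the first formula. Otherwise $p=i$, and $a_i>x^*\ge d_i-h$ forces $a_i=e_i$, which gives the second. \hfill $\square$

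\end{document}
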